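# Consistent Estimation of a Measurable Map from Scalar Measurements: Gaussian Dynamical Noise and a Condition at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary system $X_{i+1}=F(X_i)+Z_{i+1}$ in $\mathbb R^d$, driven by nondegenerate Gaussian noise, is observed only through the scalar series $Y_i=\phi(X_i)+\varepsilon_i$. The dimension, the map $F$, the bounded function $\phi$, the noise covariance, and the law of the i.i.d. errors $\varepsilon_i$ are all unknown. The system is called regular if $\phi$ has an isolated nondegenerate global minimum, near which $F$ and $\phi$ are smooth and satisfy explicit generic conditions. Elsewhere they need only be measurable. It is shown that two regular systems whose measurements have the same law differ only by an affine change of coordinates and an additive constant in $\phi$. If in addition $F$ is bounded, and $F$ and $\phi$ are analytic near the minimum, then $d$, $F$ and $\phi$ can be estimated consistently from one series, up to the same ambiguities.

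## 1 Introduction

An experimenter rarely sees the state of a physical system. What is usually recorded is one number per unit of time. For smooth deterministic systems little is lost: by the theorem of Takens [15], see also [1, 13], a generic scalar measurement determines the dynamics up to a smooth change of coordinates.

Nobel [12] showed that smoothness and determinism can both be given up if the state is observed directly. From a bounded ergodic trajectory of $X_{i+1}=F(X_i)+Z_{i+1}$, with absolutely continuous noise, one can consistently estimate any measurable map $F$. The use of vector observations is motivated there by Takens's theorem, but that theorem does not apply to this model. When $d$ new noise variables enter at each step and one number is recorded, a delay vector does not in general determine the state, however long it is. The question considered here is whether the *distribution* of the scalar record still determines $F$.

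### 1.1 Overview

The answer is affirmative for Gaussian noise, within a class of systems defined by conditions at the point where the measurement function is smallest. Away from that point, neither the map nor the measurement function need be continuous, and no embedding property is assumed. The map is determined on all of $\mathbb R^d$, up to a null set. It is also determined more precisely than in the noiseless case, since the remaining change of coordinates is affine (Theorem 1). When the map is bounded, and both functions are analytic near the distinguished point, consistent estimates exist (Theorem 2).

These results do not contain those of [12], which allow non-Gaussian noise. They exclude measurement functions without an extremum, such as a single coordinate, for which the conclusion can fail. No rate of convergence is claimed, and the estimates are not intended for computation.

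Earlier embedding theorems for noisy systems use more than a scalar record. The reconstruction of Stark, Broomhead, Davies and Huke [14] depends on the realized noise sequence, and that of Muldoon *et al.* [11] requires multivariate signals. Garcia *et al.* [5] consider diffusions in continuous time. Identifiability theorems for nonlinear latent processes usually assume that the state is a function of the current observation, as in [7], or of finitely many observations, as in Chen *et al.* [4]. An *et al.* [2] allow a non-invertible measurement, but take the dynamics as known. Wieck-Sosa and Shalizi [17] select identifying features for parametric models whose laws are assumed distinct.

Gassiat, Le Corff and Lehéricy [6] showed how to separate a dependent signal from additive errors of unknown law. In the present setting their method recovers the law of $\{\phi(X_i)\}$, and it is used for that purpose below. The main problem is then to pass from that law to $F$ and $\phi$. This is a continuous version of the identifiability problem of Blackwell and Koopmans [3] for functions of Markov chains.

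As in the finite case, equality of two output laws gives a linear correspondence between functions on the two state spaces. The central step here is a dimension count, which shows that this correspondence respects the degree of Taylor coefficients at the minimum. A commutator calculation then shows that it is a linear change of variables. Because Gaussian averages of bounded functions are analytic, this local conclusion extends to the whole space.

### 1.2 Outline

The model and the regularity conditions are given in Section 2, and the two theorems are stated in Section 3. Section 4 treats identification without measurement errors. Errors are removed in Section 5, which completes the proof of Theorem 1. The estimates are constructed in Section 6.

## 2 A Model for Scalar Measurements

**Definition:** A *system* is a stationary process of the form
$$X_{i+1}=F(X_i)+Z_{i+1},\qquad Y_i=\phi(X_i)+\varepsilon_i,\qquad i\ge 0. \tag{1}$$
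Here $F:\mathbb R^d\to\mathbb R^d$ is Borel, and $\phi:\mathbb R^d\to\mathbb R$ is Borel and bounded. The $Z_i$ are i.i.d. $N(0,\Gamma)$ with $\Gamma$ positive definite. The $\varepsilon_i$ are i.i.d. with an arbitrary, possibly degenerate, law. The state $X_0$ and the two noise sequences are independent, and $\mu$ denotes the law of $X_i$.

The first condition is the following.

**(R1)** There is a point $c$ such that $\inf\{\phi(x):\|x-c\|\ge\delta\}>\phi(c)$ for every $\delta>0$. Near $c$ the functions $F$ and $\phi$ are $C^\infty$. The Hessian $B=D^2\phi(c)$ is positive definite, and $A=DF(c)$ is invertible.

Under (R1), the local inverse of $F$ at $c$ defines a smooth function $\psi=\phi\circ F^{-1}$ near $F(c)$. The matrix
$$K=(\Gamma A^{-T}BA^{-1}\Gamma)\,B$$
is a product of two positive definite matrices. It therefore has a basis of eigenvectors $e_1,\dots,e_d$, with positive eigenvalues $\kappa_1,\dots,\kappa_d$.

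**(R2)** The eigenvalues $\kappa_i$ are distinct.

**(R3)** No change of signs $t_i\mapsto\pm t_i$, other than the identity, preserves the Taylor series at $t=0$ of both
$$\phi\Big(c+\sum_i t_ie_i\Big)\quad\text{and}\quad\psi\Big(F(c)+\sum_i t_i\,\Gamma Be_i\Big). \tag{2}$$

**Definition:** A system is *regular* if it satisfies (R1)–(R3).

Condition (R3) is equivalent to requiring that the exponents of the monomials occurring in (2), reduced modulo 2, generate $(\mathbb Z/2)^d$. It holds, for instance, if every $t_i^3$ occurs.

An affine change of coordinates with linear part $L$ replaces $K$, $e_i$ and $\Gamma Be_i$ by $LKL^{-1}$, $Le_i$ and $L\Gamma Be_i$. It therefore preserves regularity. So does composing $\phi$ with a smooth function having positive derivative. In particular, boundedness of $\phi$ is no restriction when $\varepsilon_i=0$, as $Y_i$ may be replaced by $\arctan Y_i$. A maximum can be used in place of a minimum by changing the sign of the data.

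**Remark:** Regularity is generic in the following sense. Let $F$ and $\phi$ be smooth, with $\inf\phi<\liminf_{\|x\|\to\infty}\phi(x)$. Subtracting a small bump from $\phi$ makes its minimum unique and nondegenerate. The discriminant of $K$ is a rational function of $A$. It is not identically zero, since $A^{-T}BA^{-1}$ takes every positive definite value. A small local change of $F$ thus gives (R1) and (R2), and a small cubic change of $\phi$ near $c$ then gives (R3). Given (R1), the other two conditions amount to the nonvanishing of finitely many quantities computed from derivatives at $c$.

**Example:** Let $\Gamma=\sigma^2I_2$ and $\phi(x)=\arctan\|x-c\|^2$. Near $c$ let $F$ be the Hénon map $(1-ax_1^2+x_2,\,bx_1)$, and elsewhere let it be any bounded measurable map. The system is regular whenever $abc_1\ne0$.

Indeed, $K$ is a multiple of $(AA^T)^{-1}$, and $AA^T$ has off-diagonal entry $-2abc_1$. So (R2) holds, and the $e_i$ are orthogonal and do not lie on the coordinate axes. With $v=u_2/b$,
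$$\tan\psi(F(c)+u)=v^2+(u_1+2ac_1v+av^2)^2 .$$
The quartic term rules out the two reflections, and the cubic term rules out $-I$.

## 3 Identification and Estimation

Objects belonging to a second system are marked with primes.

**Theorem 1** *Suppose that the measurements $\{Y_i\}$ and $\{Y_i'\}$ of two regular systems have the same law. Then $d'=d$, and there are an invertible affine map $h$ and a constant $b$ such that*
$$F'\circ h=h\circ F\quad\text{and}\quad\phi'\circ h=\phi+b$$
*Lebesgue almost everywhere. The map $h$ carries $\mu$ to $\mu'$, and its linear part carries $N(0,\Gamma)$ to $N(0,\Gamma')$. Moreover $\varepsilon_0'+b$ has the law of $\varepsilon_0$.*

The ambiguities $h$ and $b$ cannot be removed, since they do not affect the measurements.

**Theorem 2** *There exist estimates $\hat d_n,\hat F_n,\hat\phi_n$, depending only on $Y_0,\dots,Y_{n-1}$, with the following property. Suppose that the system is regular, that $F$ is bounded, and that $F$ and $\phi$ are real analytic near $c$. Then with probability one $\hat d_n=d$ for large $n$, and there are affine maps $h_n$ and constants $b_n$ such that*
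$$\int\|h_n^{-1}\circ\hat F_n\circ h_n-F\|^2\,d\mu\;+\;\int|\hat\phi_n\circ h_n-\phi-b_n|^2\,d\mu\;\to\;0 .$$
*One may take $h_n(x)=U_n\Gamma^{-1/2}(x-c)$ with $U_n$ orthogonal.*

The next two examples, in which $\varepsilon_i=0$, show that some conditions of this kind are needed.

**Example (no extremum):** Let $\phi(x)=\arctan x_1$ and $F(x)=Ax$, where $A$ is an upper triangular $2\times2$ matrix of norm less than one. Let $\Gamma=I-AA^T$. Then $\{\tan Y_i\}$ is a centered Gaussian process with covariance $A_{11}^{\,j}$ at lag $j$. Its law does not depend on the eigenvalue $A_{22}$. Yet when $A_{12}\neq0$, two noiseless readings determine the state.

**Example (symmetry):** Let $d=1$, $\phi(x)=\arctan x^2$ and $F(x)=\tanh x$. Then (R1) and (R2) hold, but (R3) does not. Changing the sign of $F$ on $\{|x|>1\}$ gives a discontinuous map, and leaves the law of the Markov chain $\{|X_i|\}$ unchanged.

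## 4 Systems without Measurement Errors

After an affine change of coordinates one may assume that $\Gamma=I$ and $c=0$. Weak limits of measurable maps can be random maps, and these will be needed in Section 6. Let $\gamma$ denote the standard Gaussian density.

**Definition:** A *standard system* consists of a probability kernel $\rho(x;ds,dw)$ from $\mathbb R^d$ to $\mathbb R\times\mathbb R^d$, and a stationary law $\mu$ for the following chain. Given $X_i$ and the past, a pair $(S_i,W_i)$ is drawn from $\rho(X_i;\cdot)$. Then $X_{i+1}=W_i+Z_{i+1}$, where $Z_{i+1}$ is an independent $N(0,I)$ vector. The *signal* $S_i$ is required to be bounded.

The system is *non-randomized* if $\rho(x;\cdot)$ is the point mass at $(\phi(x),F(x))$. In general, (R1) is taken to mean that $\rho$ has this form near $c=0$, with $\phi$ and $F$ as before, and that for each $\delta>0$ the essential infimum of $S_0$ on $\{\|X_0\|\ge\delta\}$ exceeds $\phi(0)$. Conditions (R2) and (R3) are unchanged.

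For bounded Borel functions $f$ on $\mathbb R^d$ and $g$ on $\mathbb R$, define
$$Hf(w)=\int f(x)\gamma(x-w)\,dx,\qquad P_gf(x)=\int g(s)\,Hf(w)\,\rho(x;ds,dw).$$
The Markov property gives
$$E\big[g_0(S_0)\cdots g_{k-1}(S_{k-1})f(X_k)\big]=\int P_{g_0}\cdots P_{g_{k-1}}f\,d\mu . \tag{3}$$

**Proposition 1** *Consider two standard systems, the first regular and the second satisfying (R1). Let $\mathcal F$ be a linear space of pairs $(f,f')$ of bounded real Borel functions, containing $(1,1)$. Suppose that for all $(f,f')\in\mathcal F$ and all bounded real Borel $g$,*
$$(P_gf,P_g'f')\in\mathcal F\quad\text{and}\quad\int f\,d\mu=\int f'\,d\mu'. \tag{4}$$
*Then $d'=d$, and there is an orthogonal matrix $L$ such that $f'=f\circ L$ almost everywhere for every $(f,f')\in\mathcal F$. Moreover, for every polynomial $p$, the function $p\gamma$ is a uniform limit on $\mathbb R^d$ of functions $Hf$ with $(f,f')\in\mathcal F$.*

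The proof is given in the next two subsections. Its main consequence is the following.

**Proposition 2** *Consider two standard systems, the first regular and non-randomized, and the second satisfying (R1). If their signals have the same law, then $d'=d$, and there is an orthogonal $L$ such that $\rho'(x;\cdot)$ is the point mass at $(\phi(Lx),L^{-1}F(Lx))$ for almost every $x$.*

**Proof:** Let $\mathcal F$ be the span of the pairs $(P_{g_0}\cdots P_{g_{k-1}}1,\;P'_{g_0}\cdots P'_{g_{k-1}}1)$, $k\ge0$. By (3), Proposition 1 applies. For $(f,f')\in\mathcal F$ it gives $Hf'=(Hf)\circ L$ and $P'_gf'=(P_gf)\circ L$. Thus for almost every $x$,
$$\int g(s)\,Hf(Lw)\,\rho'(x;ds,dw)=g(\phi(Lx))\,Hf(F(Lx)).$$

Take $f=1$, and let $g(s)$ equal $s$ and then $s^2$ on the range of the signals. This shows that $s=\phi(Lx)$ almost surely under $\rho'(x;\cdot)$.

Next take $g=1$ and pass to uniform limits. For almost every $x$,
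$$\int (p\gamma)(Lw)\,\rho'(x;ds,dw)=(p\gamma)(F(Lx))$$
for all monomials $p$, and hence for all polynomials. The choice $p(v)=\|v-F(Lx)\|^2$ shows that $Lw=F(Lx)$ almost surely. ♣

### 4.1 Proof of Proposition 1

The following form of Laplace's method will be used; see [8, Theorem 7.7.5]. Formula (5) comes from the substitution $x\to\lambda^{-1/2}x$.

**Theorem A** *Let $\phi$ be $C^\infty$ near a closed ball $O$ centered at $0$. Suppose that $\phi(0)=0$, that $\phi>0$ elsewhere on $O$, and that $B=D^2\phi(0)$ is positive definite. There are linear functionals $\ell_j$, involving only derivatives at $0$ of order at most $2j$, such that for every smooth $a$ and every $n$,*
$$\lambda^{d/2}\int_Oe^{-\lambda\phi}a\,dx=\sum_{j<n}\lambda^{-j}\ell_j(a)+O(\lambda^{-n}),\qquad\lambda\to\infty .$$
*The remainder is controlled by finitely many derivatives of $a$ on $O$. If the Taylor series of $a$ has no terms of degree below $2j$, and $a_{2j}$ is its part of degree $2j$, then*
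$$\ell_j(a)=\int_{\mathbb R^d}a_{2j}(x)\,e^{-x^TBx/2}\,dx . \tag{5}$$

Assume the hypotheses of Proposition 1. Applying (4) to $(P_g1,P'_g1)$ shows that $S_0$ and $S_0'$ have the same law. Hence $\phi(0)=\phi'(0)$, and this common value may be taken to be zero.

The law $\mu$ is a Gaussian mixture, so it has a smooth positive density. By (R1) and Theorem A, $Ee^{-\lambda S_0}$ is asymptotic to a positive multiple of $\lambda^{-d/2}$. Therefore $d'=d$.

Put $w_0=F(0)$ and $w_0'=F'(0)$. Weighting by $e^{-\lambda S_0}$ concentrates $X_0$ at the origin as $\lambda\to\infty$. So (4) gives, for $(f,f')\in\mathcal F$,
$$Hf(w_0)=\lim_{\lambda\to\infty}\frac{E[e^{-\lambda S_0}Hf(W_0)]}{E\,e^{-\lambda S_0}}=Hf'(w_0'). \tag{6}$$

Define
$$Jf(u)=\int e^{u\cdot x}f(x)\gamma(x-w_0)\,dx,\qquad\alpha(u)=\frac{\gamma(w_0+u)}{\gamma(w_0)} .$$
The function $Jf$ is entire. Since $\gamma(x-w_0-u)=\alpha(u)e^{u\cdot x}\gamma(x-w_0)$,
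$$Hf(w_0+u)=\alpha(u)\,Jf(u). \tag{7}$$
Let
$$\mathcal W=\{(Jf,J'f'):(f,f')\in\mathcal F\},$$
regarded as a space of pairs of power series at $0$. Let $T_n$ denote truncation of both series to degree at most $n$.

Set $G(x)=F(x)-w_0$, and recenter $\psi$ so that $\psi=\phi\circ G^{-1}$. Write $\phi_j$ and $\psi_j$ for the homogeneous Taylor terms of degree $j$ at $0$. Let $\phi_j(\partial)$ be the differential operator obtained from $\phi_j$ by substituting $\partial/\partial u_i$ for $x_i$. Pairs of operators act on pairs of functions componentwise.

The proofs of the next two lemmas follow that of the proposition.

**Lemma 1** *There is a linear space $\mathcal M$ of pairs of polynomials with the following properties.*

*(a) For each $n$, the elements of $\mathcal M$ of degree at most $n$ are exactly those of $T_n\mathcal W$. In particular, $\mathcal M$ contains the homogeneous parts of its elements, and its constant elements are the multiples of $(1,1)$.*

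*(b) For each $j$, the space $\mathcal M$ is invariant under multiplication by $(\psi_j,\psi_j')$ and under $(\phi_j(\partial),\phi'_j(\partial))$.*

*(c) If $(p,p')\in\mathcal M$, then $w\mapsto(\alpha p)(w-w_0)$ is a uniform limit of functions $Hf$ with $(f,f')\in\mathcal F$.*

**Lemma 2** *There is an invertible linear map $L$ such that $\mathcal M=\{(p,p\circ L):p\text{ a polynomial}\}$.*

**Proof of Proposition 1:** By Lemma 1(a) and Lemma 2, the entire functions $J'f'$ and $(Jf)\circ L$ have the same Taylor series. They are therefore equal, for every $(f,f')\in\mathcal F$.

Now $J1(u)=\exp(u\cdot w_0+\|u\|^2/2)$. The pair $(1,1)$ thus shows that $L$ is orthogonal and that $w_0=Lw_0'$. A change of variables then gives
$$\int e^{u\cdot x}\,[f'(x)-f(Lx)]\,\gamma(x-w_0')\,dx=0\quad\text{for all }u .$$
By uniqueness of Laplace transforms, $f'=f\circ L$ almost everywhere. The last assertion follows from Lemma 1(c) and Lemma 2, because $\alpha(w-w_0)$ is a positive multiple of $\gamma(w)$. ♣

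### 4.2 Proofs of the Lemmas

**Proof of Lemma 1:** Let $\mathcal N\supseteq\mathcal W$ be the span of the pairs of formal series $(\psi^rq,(\psi')^rq')$, where $(q,q')\in\mathcal W$ and $r\ge0$. Put $m(x)=\gamma(x-w_0)\,\alpha(G(x))$. For a formal series $q$ define
$$R_jq(u)=\ell_j\big(e^{u\cdot x}\,m(x)\,q(G(x))\big),$$
where $\ell_j$ acts in the variable $x$. This is a polynomial in $u$, and it depends on only finitely many coefficients of $q$. Let
$$\mathcal M=\operatorname{span}\{(R_jq,R_j'q'):(q,q')\in\mathcal N,\ j\ge0\},$$
and let $\mathcal M_{\le n}$ consist of its elements of degree at most $n$.

*Step 1: approximation.* Fix $(f,f')\in\mathcal F$ and $r\geq 0$, and let $g(s)=s^re^{-\lambda s}I\{s\ge0\}$. On a small ball $O$ about the origin, (7) gives
$$P_gf(x)=e^{-\lambda\phi(x)}\,\alpha(G(x))\,(\psi^rJf)(G(x)).$$
Outside $O$, condition (R1) makes $P_gf$ exponentially small in $\lambda$, in essential supremum. Theorem A therefore yields the asymptotic expansion
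$$\lambda^{d/2}\,HP_gf(w_0+u)\;\sim\;\alpha(u)\sum_{j\ge0}\lambda^{-j}R_j(\psi^rJf)(u). \tag{8}$$
All derivatives of $\gamma$ are bounded, so (8) holds uniformly over $u\in\mathbb R^d$, together with any fixed number of derivatives in $u$. The corresponding expansion holds for the second system, with the same $g$ and the same powers of $\lambda$.

If a curve in a closed subspace of a normed space has an asymptotic expansion in powers of $1/\lambda$, then by induction every coefficient lies in that subspace. Since $(P_gf,P'_gf')\in\mathcal F$, this proves (c). Now divide the two expansions by $\alpha$ and $\alpha'$, and apply $T_n$. The resulting curve lies in the finite dimensional space $T_n\mathcal W$, so $T_n\mathcal M\subseteq T_n\mathcal W$. Thus
$$\mathcal M_{\le n}\subseteq T_n\mathcal M\subseteq T_n\mathcal W\subseteq T_n\mathcal N . \tag{9}$$

*Step 2: a dimension count.* Let $\mathcal N_k$ be the space of degree $k$ parts of those elements of $\mathcal N$ that have no terms of lower degree. Then
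$$\dim T_n\mathcal N=\sum_{k\le n}\dim\mathcal N_k .$$
Let $(q,q')\in\mathcal N$ have no terms of degree below $k$, and let $(q_k,q_k')$ be its part of degree $k$. As a function of $x$, the product $(u\cdot x)^l\,m(x)\,q(G(x))$ vanishes to order at least $l+k$. It is annihilated by $\ell_k$ when $l>k$. Hence $R_kq$ has degree at most $k$, and by (5) its part of degree $k$ is
$$\frac{m(0)}{k!}\int(u\cdot x)^k\,q_k(Ax)\,e^{-x^TBx/2}\,dx . \tag{10}$$

Suppose that (10) vanishes for all $u$. Then $q_k\circ A$ is orthogonal, under a positive weight, to every homogeneous polynomial of degree $k$. In particular it is orthogonal to itself. As $A$ is invertible, $q_k=0$. The same holds for the second system.

So $(R_kq,R_k'q')$ lies in $\mathcal M_{\le k}$, and its part of degree $k$ is an injective linear function of $(q_k,q'_k)$. With $\mathcal M_{\le-1}=\{0\}$, it follows that
$$\dim\mathcal M_{\le k}-\dim\mathcal M_{\le k-1}\ge\dim\mathcal N_k .$$
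Summing over $k\le n$ shows that all four spaces in (9) are equal. This gives the first two assertions of (a). The assertion about constants follows from (6) and (7).

*Step 3: invariance.* Let $(p,p')\in\mathcal M$ be homogeneous of degree $k$, and put $n=k+j$. By Step 2, $(p,p')=T_n(q,q')$ for some $(q,q')\in\mathcal N$. Then
$$T_n(\psi p,\psi'p')=T_n(\psi q,\psi'q')\in T_n\mathcal N\subseteq\mathcal M .$$
The part of degree $n$ of this pair is $(\psi_jp,\psi_j'p')$, which therefore lies in $\mathcal M$.

The operator $\phi(\partial)=\sum_j\phi_j(\partial)$ is well defined on polynomials. Differentiating $e^{u\cdot x}$ in $u_i$ multiplies it by $x_i$, and $\phi=\psi\circ G$. Hence
$$\phi(\partial)R_lq=\ell_l\big(\phi(x)\,e^{u\cdot x}m(x)\,q(G(x))\big)=R_l(\psi q).$$
Thus $(\phi(\partial),\phi'(\partial))$ preserves $\mathcal M$. Applying it to homogeneous elements and separating degrees completes the proof of (b). ♣

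The next argument uses the standard commutation relations among $u^2$, $u\partial$ and $\partial^2$, as in [9].

**Proof of Lemma 2:** Put $C=A^{-T}BA^{-1}$. Then $\psi_2(u)=u^TCu/2$ and $K=CB$. Take $e_i=C^{1/2}o_i$, where the $o_i$ are orthonormal eigenvectors of $C^{1/2}BC^{1/2}$. Then
$$Ke_i=\kappa_ie_i,\qquad\sum_ie_ie_i^T=C,\qquad e_i^TBe_j=\kappa_i\delta_{ij}.$$
Introduce coordinates by $x=\sum x_ie_i$ and $u=\sum u_iBe_i/\kappa_i$. Since $u\cdot x=\sum u_ix_i$, the operators $\phi_j(\partial)$ are still obtained by substituting $\partial_i=\partial/\partial u_i$ for $x_i$. In these coordinates
$$\psi_2=\tfrac12\sum_iu_i^2,\qquad\phi_2(\partial)=\tfrac12\sum_i\kappa_i\partial_i^2,$$
and the series of $\phi$ and $\psi$ are those in (2), up to a scaling of each variable. Choose coordinates for the second system in the same way, which requires only (R1). Call them $u_i$ as well.

The pairs of operators that preserve $\mathcal M$ form an algebra. One computes
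$$D:=[\phi_2(\partial),\psi_2]=\sum_i\kappa_i\big(u_i\partial_i+\tfrac12\big),\qquad\Big[D,\sum_i\kappa_i^ru_i^2\Big]=2\sum_i\kappa_i^{r+1}u_i^2 .$$
So for every $r\ge0$, the space $\mathcal M$ is invariant under multiplication by
$$\Big(\sum_i\kappa_i^ru_i^2,\ \sum_i(\kappa_i')^ru_i^2\Big). \tag{11}$$
Apply (11) to $(1,1)$, and then apply $(\phi_2(\partial),\phi'_2(\partial))$. The result is a constant element of $\mathcal M$, so $\sum\kappa_i^{r+1}=\sum(\kappa_i')^{r+1}$ for all $r\ge0$. After reordering, $\kappa_i'=\kappa_i$.

By (R2) and the Vandermonde determinant, each pair $(u_i^2,u_i^2)$ is a linear combination of the pairs (11). Taking its commutator with $(\phi_2(\partial),\phi_2'(\partial))$ shows that $(u_i\partial_i,u_i\partial_i)$ preserves $\mathcal M$. Therefore $\mathcal M$ splits into joint eigenspaces of these operators:
$$\mathcal M=\bigoplus_{\eta}V_\eta\,u^\eta ,$$
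where $\eta$ runs over multi-indices, each $V_\eta$ is a subspace of $\mathbb R^2$, and $V_0=\mathbb R(1,1)$.

It follows that each monomial term of the operators in Lemma 1(b) preserves $\mathcal M$ separately. In particular $(u_i^2,u_i^2)$ and $(\partial_i^2,\partial_i^2)$ do so. Thus $V_\eta$ depends only on $\eta$ modulo 2.

Let $(a,a')$ be the coefficients of a monomial with exponent $\beta$, either in $(\psi,\psi')$ or in $(\phi,\phi')$, and suppose that $a\ne0$. Then
$$\operatorname{diag}(a,a')\,V_\eta\subseteq V_{\eta+\beta}\quad\text{for all }\eta\in(\mathbb Z/2)^d. \tag{12}$$
In the case of $\phi$, this is seen by using a representative $\eta\ge\beta$. Applying (12) twice to $V_0$ gives $(a^2,(a')^2)\in\mathbb R(1,1)$, so $a'/a=\pm1$. Applying it at both $\eta$ and $\eta+\beta$ then gives
$$V_{\eta+\beta}=\operatorname{diag}(1,a'/a)\,V_\eta .$$

By (R3), such exponents $\beta$ generate $(\mathbb Z/2)^d$. Hence $V_\eta=\mathbb R(1,\chi(\eta))$ for every $\eta$, with $\chi(\eta)=\pm1$. Moreover $\chi(\eta+\beta)=\chi(\eta)\chi(\beta)$ for each generator $\beta$, so $\chi$ is a character. That is, $\chi(\eta)=\prod_is_i^{\eta_i}$ for some signs $s_i$. Thus $\mathcal M$ consists of all pairs $(p(u),\,p(s_1u_1,\dots,s_du_d))$. Returning to the original coordinates proves the lemma. ♣

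## 5 Systems with Measurement Errors

For a standard system, let
$$Q_k(t)=E\exp\Big(\mathrm i\sum_{j=0}^kt_jS_j\Big),\qquad t\in\mathbb C^{k+1}.$$
As the signal is bounded, $Q_k$ is entire and of exponential type. The next lemma follows the factorization argument of Gassiat, Le Corff and Lehéricy [6]. Proposition 1 takes the place of their dependence assumption.

**Lemma 3** *Suppose that two regular standard systems satisfy, for every $k\ge0$,*
$$Q_k(t)\prod_{j=0}^kQ_0'(t_j)=Q_k'(t)\prod_{j=0}^kQ_0(t_j) \tag{13}$$
*on a nonempty open subset of $\mathbb R^{k+1}$. Then $\{S_i'\}$ has the law of $\{S_i+b\}$ for some real $b$.*

**Proof:** By analytic continuation, (13) holds on $\mathbb C^{k+1}$. Suppose that the meromorphic function $Q_0/Q_0'$ vanishes at a point $z$. Then $Q_k(t_0,\dots,t_{k-1},z)=0$ whenever no $t_j$ is a pole of this function, and hence for all $t_j$ by continuity. Uniqueness of Fourier transforms gives
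$$E\big[g_0(S_0)\cdots g_{k-1}(S_{k-1})\,e^{\mathrm izS_k}\big]=0$$
for all $k\ge0$ and all bounded real Borel functions $g_j$.

Let $f$ be the real or the imaginary part of $f_z(x)=\int e^{\mathrm izs}\rho(x;ds,dw)$. By (3), $\int P_{g_0}\cdots P_{g_{k-1}}f\,d\mu=0$ for all such $k$ and $g_j$. Take two copies of the first system. Let $\mathcal F$ be the smallest linear space that contains $(1,1)$ and $(f,0)$ and is invariant under every $(P_g,P_g)$. Then (4) holds, and Proposition 1 gives $f=0$ almost everywhere. So $f_z=0$ almost everywhere. This is impossible, because $f_z=e^{\mathrm iz\phi}$ near the origin.

By symmetry, $Q_0/Q'_0$ has no poles either. Thus $Q_0$ and $Q_0'$ are entire functions of order at most one with the same zeros and multiplicities. Both equal one at the origin, so Hadamard's factorization theorem gives $Q_0'(t)=e^{at}Q_0(t)$ for a constant $a$. Both satisfy $Q(-t)=\overline{Q(t)}$ for real $t$, so $a=\mathrm ib$ with $b$ real. Substituting in (13) proves the lemma. ♣

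**Proof of Theorem 1:** Put both systems in standard form. Let $\omega$ and $\omega'$ be the characteristic functions of the errors. Equality of the two laws gives
$$Q_k(t)\prod_j\omega(t_j)=Q'_k(t)\prod_j\omega'(t_j)$$
for all $k$ and all real $t$. Near the origin $\omega$ and $\omega'$ do not vanish, and eliminating them by means of the case $k=0$ gives (13).

By Lemma 3, $\{S_i'-b\}$ has the law of $\{S_i\}$. Proposition 2 then shows that the two standard forms differ, apart from $b$, by an orthogonal map. Undoing the standardizations gives $h$, and the assertions about $F$, $\phi$ and $\Gamma$.

A chain with an everywhere positive transition density has at most one stationary law, so $h$ carries $\mu$ to $\mu'$. Finally, $\omega(t)=e^{\mathrm ibt}\omega'(t)$ off the isolated zeros of $Q_0$, and hence everywhere. ♣

## 6 Proof of Theorem 2

The estimates are obtained by minimum distance over compact families of standard systems. Compactness comes from allowing randomized maps, or Young measures [16]. The criterion is adapted from [6].

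### 6.1 Compact Families

For integers $d,N\ge1$, consider the kernels $\rho$ on $\mathbb R^d$ with the following properties.

1. Almost surely, $|s|\le N$ and $\|w\|\le N$.
2. For $\|x\|<1/N$, the kernel is the point mass at $(\phi(x),F(x))$, where the derivatives of $\phi$ and $F$ of each multi-index $\beta$ are bounded by $N^{|\beta|+1}\beta!$.
3. Almost surely, $s\ge\phi(0)+N^{-1}\min(\|x\|^2,1)$.

Identify $\rho$ with the probability measure $\Pi=\gamma(x)\,dx\,\rho(x;ds,dw)$, and use the weak topology. The family is tight. Along a subsequence of any sequence, the functions in the second property converge with all their derivatives, by the Arzelà–Ascoli theorem. All three properties pass to the limit. The family is therefore a compact metrizable space, on which the Taylor coefficients of $\phi$ and $F$ at $0$ are continuous.

The transition density of $\{X_i\}$ is at least $\inf_{\|w\|\le N}\gamma(x-w)>0$. By Doeblin's theorem [10, Chapter 16], each kernel has a unique stationary law. From any starting point, the distribution after $j$ steps is within $\tau^j$ of it in total variation, where $\tau=\tau(d,N)<1$. Each kernel thus defines a standard system.

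For fixed real $t$, the value $Q_k(t)$ is continuous on the family. To see this, let $g$ be continuous, let $r$ be continuous on $\{\|v\|\le N\}$, and define
$$\mathcal U_gr(v)=\int e^{x\cdot v-\|v\|^2/2}\,g(s)\,r(w)\,\Pi(dx,ds,dw),\qquad\|v\|\le N .$$
The first marginal of $\Pi$ is a fixed Gaussian law. So the integrand is uniformly integrable, and for uniformly bounded $r$ the integrals are equicontinuous in $v$. Hence $\mathcal U_gr$ is jointly continuous in $(\Pi,r)$, in the uniform norm. It follows that $(\mathcal U_1^{\,j}\,\mathcal U_{g_0}\cdots\mathcal U_{g_k}1)(0)$ is continuous in $\Pi$. As $j\to\infty$, this converges to $E\prod_ig_i(S_i)$, uniformly over the family.

The regular members form an open subset of the family. Indeed, the third property already gives the conditions on $\phi$ in (R1). Invertibility of $A$ and (R2) are open conditions. Under (R2) the eigenvectors can be chosen locally to vary continuously, and (R3) then follows from the nonvanishing of finitely many Taylor coefficients.

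An open subset of a compact metric space is a countable union of compact sets. Letting $d$ and $N$ vary, one obtains a list $\Theta_1,\Theta_2,\dots$ of nonempty compact families of regular standard systems, each of a single dimension. The standard form of any system satisfying the hypotheses of Theorem 2 belongs to one of them. Fix a dense sequence in each family.

### 6.2 The Estimates

**Description of Estimates:** For $t\in\mathbb R^{k+1}$ let
$$\hat C_{k,n}(t)=\frac1n\sum_{i=0}^{n-1-k}\exp\Big(\mathrm i\sum_{j=0}^kt_jY_{i+j}\Big),$$
an empty sum being zero. For a standard system $\theta$ with transforms $Q_k^\theta$, define
$$D_n(\theta)=\sum_{k\ge0}2^{-k}\int_{[0,1]^{k+1}}\Big|\hat C_{k,n}(t)\prod_jQ_0^\theta(t_j)-Q_k^\theta(t)\prod_j\hat C_{0,n}(t_j)\Big|\,dt .$$

When $n$ is a power of two, find the least $l\le n$ such that the dense sequence in $\Theta_l$ has a member with $D_n<n^{-1/4}$. Let $\hat\theta_n$ be the first such member. If there is no such $l$, use a fixed default system. For other $n$, keep the estimate from the preceding power of two.

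Let $\hat d_n$ and $\hat\rho_n$ be the dimension and kernel of $\hat\theta_n$, and put
$$\hat F_n(x)=\int w\,\hat\rho_n(x;ds,dw),\qquad\hat\phi_n(x)=\int s\,\hat\rho_n(x;ds,dw).$$

**Proof of Theorem 2:** Let $C_k$ be the characteristic function of $(Y_0,\dots,Y_k)$. Define $D(\theta)$ as above, with $C_k$ in place of $\hat C_{k,n}$. By dominated convergence, $D$ and $D_n$ are continuous on each $\Theta_l$.

The standard form of the true system is a zero of $D$. Conversely, suppose that $\theta\in\Theta_l$ and $D(\theta)=0$. Cancelling the characteristic function of the errors near the origin gives (13). Lemma 3 and Proposition 2 then show that $\theta$ has dimension $d$ and is non-randomized, with
$$F^\theta=h\circ F\circ h^{-1},\qquad\phi^\theta=\phi\circ h^{-1}+b,\qquad h(x)=U\Gamma^{-1/2}(x-c), \tag{14}$$
for some orthogonal $U$ and real $b$.

By the Doeblin bound, the summands of $\hat C_{k,n}(t)$ have covariances that decay geometrically beyond lag $k$. The bias is at most $k/n$. Hence
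$$E|\hat C_{k,n}(t)-C_k(t)|\le M(k+1)\,n^{-1/2},$$
with $M$ independent of $k$, $n$ and $t$. All factors in $D_n$ and $D$ have modulus at most one, so $\sup_\theta|D_n(\theta)-D(\theta)|\le\Delta_n$, where
$$\Delta_n=\sum_{k\ge0}2^{-k}\int_{[0,1]^{k+1}}\Big(|\hat C_{k,n}-C_k|(t)+\sum_j|\hat C_{0,n}-C_0|(t_j)\Big)dt .$$
Thus $E\Delta_n=O(n^{-1/2})$. By Markov's inequality and the Borel–Cantelli lemma, $n^{1/4}\Delta_n\to0$ along powers of two with probability one. Fix a sample path on which this holds.

Let $l_0$ be the least index such that $\Theta_{l_0}$ contains a zero of $D$. On each earlier family, $D$ has a positive minimum. Consequently $\hat\theta_n\in\Theta_{l_0}$ for large $n$, and $D(\hat\theta_n)\to0$. In particular $\hat d_n=d$ for large $n$. Moreover, every subsequence has a further subsequence along which $\hat\theta_n$ converges to a system $\theta$ of the form (14).

Along such a subsequence, let $\Pi_n$ be the measure representing $\hat\theta_n$. Given $\delta>0$, choose a bounded continuous map $F_0$ within $\delta$ of $F^\theta$ in $L_2(\gamma)$. Jensen's inequality and weak convergence give
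$$\limsup_n\|\hat F_n-F^\theta\|_{L_2(\gamma)}\le\delta+\lim_n\Big(\int\|w-F_0(x)\|^2\,d\Pi_n\Big)^{1/2}\le2\delta .$$
So $\hat F_n\to F^\theta$ in $L_2(\gamma)$, and in the same way $\hat\phi_n\to\phi^\theta$. These functions are uniformly bounded, and $\mu\circ h^{-1}$ is absolutely continuous. The convergence therefore holds in $L_2(\mu\circ h^{-1})$ as well.

By (14), the error in Theorem 2, minimized over $U_n$ and $b_n$, tends to zero along a further subsequence of every subsequence. It therefore tends to zero. ♣
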